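\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Notation}[Thm]{Notation}
\newtheorem{Ass}[Thm]{Assumptions}
\newtheorem{Prob}[Thm]{Control problem}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cB}{\mathbb B}
\newcommand{\Pot}{\mathbb V}
\newcommand{\Xeq}{\hat X}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathsf e}
\newcommand{\dd}{\,\mathrm d}

\title{Instantaneous control of underactuated particle systems:\\ a criterion for exponential set-point stabilization}
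\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the instantaneous rolling horizon feedback of Happ, Jacob and Totzeck, who proved convergence to a prescribed configuration for surjective control operators. We admit every nonzero control operator with closed range. The potential is assumed to be bounded from below with Lipschitz gradient, and the bounded alignment term is assumed to damp the unactuated directions. For small time steps, large position weights and suitable gradient steps, we show that the feedback stabilizes an admissible target globally and exponentially, with uniform constants, if and only if the unactuated force satisfies a linear error bound. This holds in discrete time and, provided solutions exist, in continuous time. The discrete time bound $1/66$ on the normalized gradient step is replaced by an asymptotically sharp threshold between $4/3$ and $2$, and the decay rate has optimal order. For the mean-field Cucker--Smale model with a strongly convex potential and a uniformly positive kernel, the feedback reaches every target that can be reached asymptotically from all initial states by any control.
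\end{abstract}

\section{Introduction}

A large group of interacting particles can rarely be steered by applying an independent force to each member. Usually the input acts on a few leaders or through an external agent, and the rest of the group has to be moved by the interactions. We ask when such an underactuated group can be brought to rest at a prescribed configuration. The systems we consider are modeled on the Cucker--Smale dynamics \cite{CS} with an interaction potential, whose port-Hamiltonian structure is described in \cite{DHJT}.

Happ, Jacob and Totzeck \cite{HJT} apply \emph{instantaneous rolling horizon control} \cite{Hinze} to these systems and show that the resulting closed loop is again port-Hamiltonian. Their convergence result \cite[Theorem 5.12 and Corollary 5.15]{HJT} has two parts. If the alignment operator is coercive away from a subspace of the range of the control operator, then velocities and closed-loop forces tend to zero. If the control operator is surjective and the gain is large, then the positions tend to the target. The second part excludes both leaders and an external agent, see \cite[Remark 6.4]{HJT}. Neither part gives a rate, and the discrete time proof requires a normalized gradient step of at most $1/66$. The subsequent work \cite{HJT2} computes the rates of the linear center of mass dynamics and treats the full nonlinear system numerically.

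For finite-dimensional mechanical systems, proportional-derivative control of the actuated coordinates is classical. It succeeds under positivity conditions on the stiffness in the remaining coordinates \cite{vdS,Tomei,Pustina}. We borrow from nonlinear control the reduction to the zero dynamics by high gain \cite{BI} and the small-gain argument \cite{JTP}. From optimization, we borrow the descent estimate for the heavy ball method \cite{ZK} and the use of error bounds in place of convexity \cite{KNS,AGV}. For uncontrolled alignment models with convex potentials, convergence rates are proved in \cite{ST,CCKT,HW}. In several space dimensions, these works impose a lower bound on the kernel or on its tail.

The purpose of this article is to replace surjectivity by a necessary and sufficient condition. We assume a Lipschitz force, a potential bounded from below, and a bounded alignment term that damps the unactuated directions. Our main result, Theorem \ref{thm:main}, concerns small time steps and large position weights. It shows that the feedback is globally exponentially stabilizing, with uniform constants, exactly when the unactuated force grows at least linearly with the unactuated displacement. In continuous time, the necessity part presupposes that solutions exist. No convexity is required. The constants do not depend on the dimension of the state space, and the gradient steps extend up to the stability threshold, where the port-Hamiltonian formulation is no longer available. Within the port-Hamiltonian range, Theorem \ref{thm:pH} strengthens both parts of the result of \cite{HJT} with explicit parameter conditions. For Cucker--Smale models with a strongly convex potential and a mild condition on the actuators, we also treat positive kernels with arbitrary decay. There we obtain convergence only in continuous time, in $L^p$ for $p<2$, and without a rate.

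The article is organized as follows. Section \ref{sec:frame} contains the examples and the abstract setting, and Section \ref{sec:feedback} recalls the feedback. Section \ref{sec:pH} treats the port-Hamiltonian range. The main result and its sharpness are proved in Section \ref{sec:main}. We return to the Cucker--Smale model in Section \ref{sec:CS}. Two technical lemmas are proved in the appendix.

\section{An abstract control framework for underactuated particle systems}\label{sec:frame}

\subsection{Running examples}

Let $\mu_0$ be a compactly supported Borel probability measure on $\R^d\times\R^d$, whose points $\xi$ label the particles. An empirical measure corresponds to finitely many particles. For $X\in E:=L^2(\mu_0;\R^d)$, we write $X=X(\xi)$ and $X'=X(\xi')$ under integrals, and $\overline X$ for the mean. Vectors are identified with constant functions.

Let $\psi\in C(\R_+;\R_+)$ be bounded. Let $\mathcal V\in C^1(\R^d;\R)$ be even and bounded from below with Lipschitz gradient, and let $B\in\R^{d\times d}$ be symmetric and positive semidefinite. We set
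\begin{align*}
\Psi(X)V&=\int\psi(|X-X'|)(V-V')\dd\mu_0(\xi'),\\
\Pot(X)&=\frac12\iint\mathcal V(X-X')\dd\mu_0\dd\mu_0+\frac12\int X\cdot BX\dd\mu_0 .
\end{align*}

\begin{Ex}[Cucker--Smale model with prescribed actuators]\label{ex:CS}
Let $B=0$, and let the input act through a nonzero operator $\cB\in\mathcal L(U;E)$ with closed range. Control by a set $A$ of \emph{leaders} with $\mu_0(A)>0$ corresponds to $U=E$ and $\cB u=\mathbf 1_Au$.
\end{Ex}

\begin{Ex}[Cucker--Smale model with an external agent]\label{ex:agent}
Let $B\neq0$, $U=\R^d$ and $\cB u=Bu$. The input is the position of an agent that attracts every particle linearly.
\end{Ex}

\subsection{Abstract framework}

The following notation allows us to treat continuous and discrete time together.

\begin{Notation}
Let $h>0$ be the time step, which is called $\Delta t$ in \cite{HJT}. In \emph{continuous time}, we put $\TT=[0,\infty)$, $w^+=w$ and $\partial w=\dot w$, and solutions are of class $C^1$ on $\TT$. In \emph{discrete time}, we put $\TT=h\mathbb N_0$, $w^+_t=w_{t+h}$ and $\partial w=(w^+-w)/h$, and an integral over $\TT$ is $h$ times the corresponding sum. In both cases,
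\[
(F*G)(t):=\int_{\TT\cap[0,t)}F(t-t')G(t')\dd t',\qquad \ee_\beta(t):=e^{-\beta t}.
\]
\end{Notation}

We consider the system
\begin{equation}\label{eq:open}
\partial X=V^+,\qquad \partial V=-\Psi(X)V-\nabla\Pot(X)+\cB u .
\end{equation}
In discrete time, this is the semi-explicit Euler scheme used in \cite{HJT}. The following assumptions are in force until the end of Section \ref{sec:main}.

\begin{Ass}\label{ass}
Let $E$ and $U$ be real Hilbert spaces, let $L>0$ and $0<\nu\le\Lambda$.
\begin{enumerate}
\item The operator $\cB\in\mathcal L(U;E)$ is nonzero and has closed range.
\item The potential $\Pot\in C^1(E;\R)$ is bounded from below, and $\nabla\Pot$ is $L$-Lipschitz.
\item For all $X\in E$, the operator $\Psi(X)$ is self-adjoint and $0\le\Psi(X)\le\Lambda I$.
\item For all $X\in E$ and $q\in\ker\cB^*$, we have $\ip{q}{\Psi(X)q}\ge\nu\norm q^2$.
\end{enumerate}
\end{Ass}

Let $P$ be the orthogonal projection onto $\ran\cB$, and let $Q=I-P$ be the one onto $\ker\cB^*$. Since the range is closed, there is a largest $\sigma\in(0,1]$ with $\cB\cB^*\ge\sigma\norm{\cB}^2P$.

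\begin{Rem}
Assumption (iv) is void if $\cB$ is surjective. It also follows from the other hypothesis used in \cite{HJT}, namely $\ip{V}{\Psi(X)V}\ge\underline\psi\norm{(I-P_{E_0})V}^2$ for a closed subspace $E_0\subseteq\ran\cB$. Unlike these two hypotheses, it covers control by leaders, see Section \ref{sec:CS}. No continuity of $\Psi$ is assumed.
\end{Rem}

\begin{Prob}\label{prob}
Given $\Xeq\in E$, find an input such that $X_t\to\Xeq$ and $V_t\to0$ in $E$.
\end{Prob}

If this is achieved, then $QV_t$ converges while $\partial QV_t\to-Q\nabla\Pot(\Xeq)$, so the latter limit is zero. Hence the problem can only be solved for \emph{admissible} targets, that is, if $\nabla\Pot(\Xeq)\in\ran\cB$.

\section{The instantaneous rolling horizon feedback}\label{sec:feedback}

Fix a position weight $c\ge0$, a gradient step $\rho>0$ and an initial guess $u_0\in U$. In each time step, the method of \cite[Algorithm 3.2]{HJT} performs one gradient step, starting at $u_0$, for the cost
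\[
u\mapsto \frac h2\norm{V^+}^2+\frac{ch}2\norm{X^+-\Xeq}^2 .
\]
Let $\tilde V=V-h(\Psi(X)V+\nabla\Pot(X)-\cB u_0)$ be the velocity predicted with $u_0$. The resulting input is
\[
u=u_0-\rho h^2\cB^*\big((1+ch^2)\tilde V+ch(X-\Xeq)\big).
\]
We abbreviate
\[
S=\rho h^3(1+ch^2)\cB\cB^*,\quad T=I-S,\quad \alpha=\norm S,\quad k=\frac{c}{1+ch^2},\quad \kappa=kh,\quad\theta=kh^2 ,
\]
and call $\alpha$ the \emph{normalized gradient step}. Note that $\sigma\alpha P\le S\le\alpha P$ and $0\le\theta<1$. Inserting the feedback into \eqref{eq:open} gives
\begin{equation}\label{eq:closed}
\partial X=V^+,\qquad
\partial V=-S\big(h^{-1}V+k(X-\Xeq)\big)-T\big(\Psi(X)V+\nabla\Pot(X)-\cB u_0\big).
\end{equation}
In continuous time, $h$ is merely a parameter of the feedback. The choices $u_0=0$ and $\cB u_0=\nabla\Pot(\Xeq)$ give the two closed loops of \cite[Corollary 4.6]{HJT}.

Our convergence results apply to every solution of \eqref{eq:closed}. For the converse statements, we need enough solutions.

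\begin{Def}
The closed loop is \emph{solvable} if there is a dense set of $X_0\in E$ such that \eqref{eq:closed} has a solution with initial state $(X_0,0)$ for every choice of $h,\rho,c$.
\end{Def}

This is automatic in discrete time. In continuous time, it holds for the running examples if $\psi$ is locally Lipschitz, $\Xeq$ and $\cB u_0$ belong to $L^\infty$, and $\cB\cB^*$ maps $L^\infty$ into itself. Indeed, the right-hand side is then locally Lipschitz with linear growth on $L^\infty\times L^\infty$, see \cite[Theorem 5.1 and Proposition 6.2]{HJT}.

The condition that will replace surjectivity is the following.

\begin{Def}
An admissible target $\Xeq$ satisfies the \emph{unactuated error bound} if there is $m>0$ such that
\begin{equation}\tag{EB}\label{EB}
\norm{Q\nabla\Pot(\Xeq+z)}\ge m\norm z\qquad\text{for all }z\in\ker\cB^* .
\end{equation}
\end{Def}

The left-hand side is the part of the force that no input can compensate. If $\cB$ is surjective, then \eqref{EB} holds for every target and every $m$.

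\section{Energy balance in the port-Hamiltonian range}\label{sec:pH}

We start with an auxiliary result, which is proved in Appendix \ref{app}.

\begin{Lemma}[Damped gradient systems]\label{lem:grad}
Let $\Theta$ be a real Hilbert space. Let $\Phi\in C^1(\Theta;\R)$ be bounded from below with $L$-Lipschitz gradient, $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Let $(z,q)$ solve
\[
\partial z=q^+,\qquad\partial q=-\Gamma_tq-\nabla\Phi(z)+g,
\]
where $\Gamma_t\in\mathcal L(\Theta)$, $\norm{\Gamma_t}\le\Lambda$, and $\norm{g_t}\le r(t)$ for a continuous function $r$.
\begin{enumerate}
\item If $q_0=0$, then $\norm{z_t-z_0}\le e^{Ct}(\norm{\nabla\Phi(z_0)}+\sup r)$. Here $C$ depends only on $L$, $\Lambda$ and an upper bound for $h$.
\item If $\norm{\nabla\Phi(w)}\ge m\norm w$ for some $m>0$ and all $w\in\Theta$, then $\frac{m^2}{2L}\norm w^2\le\Phi(w)\le\frac L2\norm w^2$.
\item Suppose in addition to the hypothesis of \textup{(ii)} that $\ip{w}{\Gamma_tw}\ge\nu\norm w^2$ for all $w$ and $t$. Then there are $C,\omega_0,h_0>0$, depending only on $L,\Lambda,m,\nu$, such that
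\[
\norm z+\norm q\le C(\norm{z_0}+\norm{q_0})\,\ee_{\omega_0}+C\,\ee_{\omega_0}*r
\]
holds in continuous time, and in discrete time if $h\le h_0$.
\end{enumerate}
\end{Lemma}

For the rest of this section, let $0<\alpha<1$. We put $M=T^{-1}$ and $R=M-I=MS$, so that $R\ge\sigma\alpha P$ and $R=PR=RP$. With
\[
D(X)=\Psi(X)+h^{-1}R,\qquad
W(X)=\Pot(X)-\ip{\cB u_0}{X-\Xeq}+\frac k2\ip{X-\Xeq}{R(X-\Xeq)},
\]
the velocity equation becomes
\begin{equation}\label{eq:pH}
M\,\partial V=-D(X)V-\nabla W(X).
\end{equation}
If $u_0=0$ or $c>0$, then $W-\Pot$ is bounded from below, and hence so is $W$. In continuous time, \eqref{eq:pH} gives the energy balance of \cite{HJT},
\begin{equation}\label{eq:Hbal}
\frac{\mathrm d}{\mathrm dt}\Big(\frac12\ip{V}{MV}+W(X)\Big)=-\ip{V}{D(X)V}.
\end{equation}
In discrete time, it is better to omit the weight $M$ from the kinetic energy. The usual heavy ball argument \cite{ZK} then applies for all $\alpha<1$ and all $c$.

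\begin{Lemma}[Discrete time energy balance]\label{lem:energy}
We have $D(X)\ge\nu_0I$ with $\nu_0=\frac\nu2\min\{1,\frac{\sigma\alpha}{2\Lambda h}\}$. In discrete time, if $h\Lambda\le1$, then $\mathcal E=\frac12\norm V^2+W(X)$ satisfies
\begin{equation}\label{eq:Ebal}
\mathcal E^+\le\mathcal E-\frac h2(\nu_0-hL)\norm{V^+}^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Write $\Psi=\Psi(X)$, $v=PV$ and $q=V-v$. Then $\nu\norm q^2\le\ip{q}{\Psi q}\le2\ip{V}{\Psi V}+2\Lambda\norm v^2$. With $\vartheta=2\nu_0/\nu\le1$, it follows that
\[
\ip{V}{D(X)V}\ge\vartheta\ip{V}{\Psi V}+2\vartheta\Lambda\norm v^2\ge\vartheta\Big(\frac\nu2\norm q^2+\Lambda\norm v^2\Big)\ge\nu_0\norm V^2 .
\]
In discrete time, \eqref{eq:pH} reads
\begin{equation}\label{eq:step}
h\nabla W(X)=(I-h\Psi)V-(I+R)V^+ .
\end{equation}
Since $0\le I-h\Psi\le I$, we have $2\ip{(I-h\Psi)V}{V^+}\le\norm V^2+\ip{(I-h\Psi)V^+}{V^+}$. Therefore
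\[
h\ip{\nabla W(X)}{V^+}\le\frac12\norm V^2-\frac12\norm{V^+}^2-\frac h2\ip{V^+}{\Psi V^+}-\ip{V^+}{RV^+}.
\]
On the other hand, $X^+=X+hV^+$ and the Lipschitz continuity of $\nabla\Pot$ give
\[
W(X^+)-W(X)\le h\ip{\nabla W(X)}{V^+}+\frac{Lh^2}2\norm{V^+}^2+\frac\theta2\ip{V^+}{RV^+}.
\]
As $\theta<1$, we obtain $\mathcal E^+-\mathcal E\le-\frac h2\ip{V^+}{D(X)V^+}+\frac{Lh^2}2\norm{V^+}^2$, which proves \eqref{eq:Ebal}.
\end{proof}

\begin{Thm}[Convergence for fixed parameters]\label{thm:pH}
Let $0<\alpha<1$. In discrete time, assume that
\begin{equation}\label{eq:CFL}
h\Lambda\le1,\qquad 2hL<\nu,\qquad 4L\Lambda h^2<\sigma\nu\alpha .
\end{equation}
\begin{enumerate}
\item If $u_0=0$ or $c>0$, then every solution of \eqref{eq:closed} satisfies $V_t\to0$ and $\nabla W(X_t)\to0$.
\item Let $c>0$ and $\cB u_0=\nabla\Pot(\Xeq)$. Suppose that there is $m'>0$ with
\begin{equation}\label{eq:EBW}
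\norm{\nabla W(X)}\ge m'\norm{X-\Xeq}\qquad\text{for all }X\in E .
\end{equation}
Then there are $C,\omega>0$ such that every solution satisfies
\[
\norm{X_t-\Xeq}+\norm{V_t}\le Ce^{-\omega t}\big(\norm{X_0-\Xeq}+\norm{V_0}\big).
\]
Conversely, if the closed loop is solvable, then such an estimate implies \eqref{eq:EBW}.
\item Let $\cB u_0=\nabla\Pot(\Xeq)$. If \eqref{EB} holds and $\sigma\alpha k>L+L^2/m$, then \eqref{eq:EBW} holds. For surjective $\cB$, it suffices that $\sigma\alpha k>L$.
\end{enumerate}
\end{Thm}

\begin{proof}
The last two conditions in \eqref{eq:CFL} say that $hL<\nu_0$.

(i) In discrete time, \eqref{eq:Ebal} shows that $\norm{V_t}^2$ is summable. Thus $V_t\to0$, and \eqref{eq:step} gives $\nabla W(X_t)\to0$.

In continuous time, \eqref{eq:Hbal} shows that $V_t$ and $W(X_t)$ are bounded and that $\norm{V_t}^2$ is integrable. Choose $\ell>0$ such that $\nabla W$ varies by at most $1$ between points at distance at most $\ell$. A step of length $\ell$ against the gradient gives $\norm{\nabla W(X)}\le1+(W(X)-\inf W)/\ell$. Hence $\nabla W(X_t)$ and $\dot V_t$ are bounded, and so $V_t\to0$. Integrating \eqref{eq:pH}, we find $\int_t^{t+1}\nabla W(X_{t'})\dd t'\to0$. Since $\sup_{t\le t'\le t+1}\norm{X_{t'}-X_t}\to0$ and $\nabla W$ is uniformly continuous, we conclude that $\nabla W(X_t)\to0$.

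(ii) We may normalize $W(\Xeq)=0$, and we have $\nabla W(\Xeq)=0$. Endow $E$ with the equivalent inner product $\ip{\cdot}{M\cdot}$. Then \eqref{eq:pH} has the form considered in Lemma \ref{lem:grad}, with $z=X-\Xeq$, $\Phi=W(\Xeq+\cdot)$, $\Gamma_t=TD(X_t)$ and $g=0$. The operators $\Gamma_t$ are uniformly bounded and coercive in this inner product. In continuous time, the estimate therefore follows from Lemma \ref{lem:grad}(iii).

In discrete time, $\mathcal E$ is comparable to $\norm{X-\Xeq}^2+\norm V^2$ by Lemma \ref{lem:grad}(ii). Using \eqref{eq:EBW}, \eqref{eq:step} and \eqref{eq:Ebal}, we obtain for $t\ge h$
\[
\mathcal E_{t+h}\le\mathcal E_t\le C\big(\norm{V_t}^2+\norm{V_{t+h}}^2\big)\le C'(\mathcal E_{t-h}-\mathcal E_{t+h}).
\]
Thus $\mathcal E_{t+h}\le\frac{C'}{1+C'}\mathcal E_{t-h}$, which yields the estimate.

For the converse, fix $t\in\TT$ with $Ce^{-\omega t}\le\frac12$. For a solution starting at $(X_0,0)$, Lemma \ref{lem:grad}(i) gives $\frac12\norm{X_0-\Xeq}\le\norm{X_t-X_0}\le C''\norm{\nabla W(X_0)}$. By density, \eqref{eq:EBW} follows.

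(iii) Let $y=P(X-\Xeq)$, $z=Q(X-\Xeq)$ and $F=\norm{\nabla W(X)}$. The two components of $\nabla W(X)=\nabla\Pot(X)-\nabla\Pot(\Xeq)+kRy$ yield
\[
F\ge m\norm z-L\norm y,\qquad F\ge(\sigma\alpha k-L)\norm y-L\norm z .
\]
Hence $(1+L/m)F\ge(\sigma\alpha k-L-L^2/m)\norm y$ and $m\norm z\le F+L\norm y$. This proves \eqref{eq:EBW}. For surjective $\cB$, we can take $m$ arbitrarily large.
\end{proof}

\begin{Rem}
In continuous time, the proof of (i) uses only uniform continuity of $\nabla\Pot$. It thus covers \cite[Theorem 5.12(i)]{HJT} without the growth condition imposed there. The gain condition in \cite[Theorem 5.12(ii)]{HJT} reads $\sigma\alpha k>2L$ in our notation, so that result follows from (ii) and (iii). In discrete time, \eqref{eq:CFL} replaces the restriction $\alpha\le1/66$ and, in contrast to \cite[Corollary 5.15]{HJT}, needs no upper bound on $c$.
\end{Rem}

\section{Exponential stabilization of the closed-loop system}\label{sec:main}

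For $\alpha\ge1$, the operator $T$ is singular or fails to be positive, and the energy method breaks down. We now argue by a separation of time scales, which also makes all constants uniform in the parameters.

\begin{Def}
For $\delta,\eta\in(0,1]$, let $\Pi(\delta,\eta)$ be the set of all $(h,\rho,c)$ with $h\le\eta$, $c\ge1/\eta$, $\alpha\ge\delta$ and
\[
\alpha\le1/\delta\quad\text{in continuous time},\qquad
\alpha(2+\theta)\le4-\delta\quad\text{in discrete time}.
\]
\end{Def}

In terms of the original parameters, $\alpha(2+\theta)=\rho h^3(2+3ch^2)\norm{\cB}^2$. The discrete time threshold $4/(2+\theta)$ for $\alpha$ lies between $4/3$ and $2$. The following linear estimate is proved in Appendix \ref{app}.

\begin{Lemma}[Actuated dynamics]\label{lem:act}
There are $C,\omega_1>0$, depending only on $\delta$ and $\sigma$, with the following property. Let $(h,\rho,c)\in\Pi(\delta,1)$, and let $y,v$ take values in $\ran\cB$ and solve
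\[
\partial y=v^+,\qquad\partial v=-S(h^{-1}v+ky)+g,
\]
where $\norm{g_t}\le r(t)$ for a continuous function $r$. Then, with $K:=h(1+\kappa)\ee_{\omega_1\kappa}+\ee_{\omega_1/h}$,
\begin{align*}
\norm y&\le C(\norm{y_0}+\norm{v_0})\,\ee_{\omega_1\kappa}+C\,K*r,\\
\norm v&\le C(1+\kappa)(\norm{y_0}+\norm{v_0})\,\ee_{\omega_1\kappa}+C\,K*r .
\end{align*}
\end{Lemma}

\begin{Thm}[Characterization of uniform exponential stabilization]\label{thm:main}
Let Assumptions \ref{ass} hold and let $\cB u_0=\nabla\Pot(\Xeq)$. Consider \eqref{eq:closed} in continuous or in discrete time, and fix any $\delta\in(0,1]$.
\begin{enumerate}
\item Suppose that \eqref{EB} holds. Then there are $\eta\in(0,1]$ and $C,\omega>0$, depending only on $\delta,\sigma,L,\Lambda,\nu,m$, such that for all $(h,\rho,c)\in\Pi(\delta,\eta)$ every solution satisfies
\begin{equation}\label{eq:main}
\norm{X_t-\Xeq}+\frac{\norm{V_t}}{1+\kappa}\le Ce^{-\omega\min\{1,\kappa\}t}\big(\norm{X_0-\Xeq}+\norm{V_0}\big),\qquad t\in\TT .
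\end{equation}
If $\cB$ is surjective, then $\min\{1,\kappa\}$ can be replaced by $\kappa$.
\item Conversely, suppose that there are $\eta\in(0,1]$ and $C,\omega>0$ such that \eqref{eq:main} holds for all parameters in $\Pi(\delta,\eta)$ and all solutions. If the closed loop is solvable, in particular in discrete time, then \eqref{EB} holds.
\end{enumerate}
\end{Thm}

\begin{proof}
\textbf{Splitting of the system:} Let $y=P(X-\Xeq)$, $v=PV$, $z=Q(X-\Xeq)$ and $q=QV$. We put
\[
n_a=\norm y+\norm v,\qquad n_u=\norm z+\norm q,\qquad n=n_a+n_u,\qquad n_0=n(0).
\]
Since $P$ commutes with $S$, the pair $(y,v)$ solves the system in Lemma \ref{lem:act} with
\[
g=-TP\big(\Psi(X)V+\nabla\Pot(X)-\nabla\Pot(\Xeq)\big),\qquad\norm g\le Cn .
\]
Next, let $\Phi(z)=\Pot(\Xeq+z)-\Pot(\Xeq)$ on $\Theta=\ker\cB^*$. Then $\nabla\Phi(z)=Q\nabla\Pot(\Xeq+z)$ and $\nabla\Phi(0)=0$. Since $QS=0$, the pair $(z,q)$ solves the system in Lemma \ref{lem:grad} with $\Gamma_t=Q\Psi(X_t)|_\Theta$ and
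\[
g=-Q\Psi(X)v-Q\big(\nabla\Pot(X)-\nabla\Pot(\Xeq+z)\big),\qquad\norm g\le Cn_a .
\]
All constants in this proof are independent of $h,\rho,c$ and of the solution.

\medskip\noindent\textbf{Proof of (i):} Let $\eta\le\min\{1,h_0\}$ and $J=K*n$. The two lemmas give
\begin{equation}\label{eq:loop}
n_a\le Cn_0\big(\ee_{\omega_1\kappa}+\kappa\,\ee_{\omega_1\kappa}\big)+CJ,\qquad
n_u\le Cn_0\,\ee_{\omega_0}+C\,\ee_{\omega_0}*n_a .
\end{equation}
Let $\varepsilon=\frac12\min\{\omega_0,\omega_1\kappa\}$ and fix $t_1>0$. Denote by $|F|_1$ and $|F|_\infty$ the $L^1$ and the supremum norm of $e^{\varepsilon t}F(t)$ on $\TT\cap[0,t_1]$. Then $|F*G|_\infty$ is bounded by each of $|F|_1|G|_\infty$ and $|F|_\infty|G|_1$. For $\beta\ge2\varepsilon$, we have $|\ee_\beta|_\infty\le1$ and $|\ee_\beta|_1\le h+2/\beta$. Since $\kappa h<1$ and $h/\kappa=1/c+h^2$, it follows that
\begin{equation}\label{eq:K}
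|\ee_{\omega_0}|_1+|\kappa\,\ee_{\omega_1\kappa}|_1\le C,\qquad|K|_\infty\le3,\qquad|K|_1\le C(h+1/c)\le C\eta .
\end{equation}

The term $\kappa\,\ee_{\omega_1\kappa}$ in \eqref{eq:loop} describes a velocity peak, which may be high but has bounded integral. We estimate it in $|\cdot|_1$ and the other terms in $|\cdot|_\infty$. For every $F\ge0$, this gives
\[
|F*n_a|_\infty\le Cn_0\big(|F|_1+|F|_\infty\big)+C|F|_1|J|_\infty .
\]
The choice $F=\ee_{\omega_0}$ yields $|n_u|_\infty\le C(n_0+|J|_\infty)$. The choice $F=K$ then yields
\[
|J|_\infty\le|K*n_a|_\infty+|K|_1|n_u|_\infty\le Cn_0+C\eta|J|_\infty .
\]
We fix $\eta$ such that $C\eta\le\frac12$ in the last term. As $|J|_\infty$ is finite, we obtain $|J|_\infty+|n_u|_\infty\le Cn_0$, independently of $t_1$. Thus $J+n_u\le Cn_0\ee_\varepsilon$ on $\TT$. Lemma \ref{lem:act} now gives $\norm y\le Cn_0\ee_\varepsilon$ and $\norm v\le C(1+\kappa)n_0\ee_\varepsilon$, and \eqref{eq:main} follows. If $\cB$ is surjective, then $n_u=0$, and the same argument works with $\varepsilon=\omega_1\kappa/2$.

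\medskip\noindent\textbf{Proof of (ii):} Choose $c=1/(h(1-h))$, so that $\kappa=1$, and choose $\rho$ such that $\alpha=1$. These parameters belong to $\Pi(\delta,\eta)$ for all small $h$. Consider a solution starting at $(X_0,0)$, with $X_0$ in the dense set from the definition of solvability.

By \eqref{eq:main}, we have $n\le Cn_0\ee_\omega$. In particular, there is $t_*$, independent of $h$ and $X_0$, with $\norm{z_t}\le n_0/2$ for $t\ge t_*$. Since $\int_\TT K\le Ch$, Lemma \ref{lem:act} shows that $n_a\le C(\norm{y_0}+hn_0)$ at all times. We apply Lemma \ref{lem:grad}(i) at some $t\in\TT\cap[t_*,t_*+1]$ and find
\[
\norm{z_0}\le\norm{z_t}+\norm{z_t-z_0}\le\frac{n_0}2+C\big(\norm{\nabla\Phi(z_0)}+\norm{y_0}+hn_0\big),\qquad n_0=\norm{y_0}+\norm{z_0}.
\]
Let $h\to0$. The resulting inequality extends to all $X_0\in E$ by continuity. For $y_0=0$, it reads $\norm{z_0}\le2C\norm{\nabla\Phi(z_0)}$, which is \eqref{EB}.
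\end{proof}

The next example shows that the step size thresholds and the rate are sharp for every control operator. Spectral computations of this kind were carried out for the center of mass in \cite[Lemma 3.4]{HJT2}.

\begin{Ex}[Sharpness]\label{ex:sharp}
Let $\Psi=I$, $\Pot(X)=\frac12\norm X^2$, $\Xeq=0$ and $u_0=0$. Assumptions \ref{ass} and \eqref{EB} hold. The closed loop is linear, and its coefficients are polynomials in $S$. For $s$ in the spectrum of $S$, put $\gamma=s+(1-s)h$ and $\beta=s\theta+(1-s)h^2$. The characteristic polynomials in discrete and continuous time are
\[
\chi_s(\lambda)=\lambda^2-(2-\gamma-\beta)\lambda+1-\gamma\qquad\text{and}\qquad(h\lambda)^2+\gamma h\lambda+\beta .
\]
By the spectral theorem and the uniform boundedness principle, an unstable root produces a solution that is not polynomially bounded. Note that $\alpha$ belongs to the spectrum of $S$.
\begin{enumerate}
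\item Let $\delta\in(0,1]$, $\alpha(2+\theta)\ge4+\delta$ and $h\le\delta/8$. Then
\[
\chi_\alpha(-1)=4-\alpha(2+\theta)+(\alpha-1)(2h+h^2)\le-\tfrac25\alpha\delta+3\alpha h<0,
\]
so there is a root below $-1$. The constant $4$ in the definition of $\Pi(\delta,\eta)$ cannot be increased.
\item Let $\alpha>1$ and $c=0$. Then $\beta<0$ for $s=\alpha$, so there is an unstable root in both time settings. Hence Theorem \ref{thm:pH}(i) fails for every $\alpha>1$.
\item Let $\alpha=1$ and $0<\theta\le\frac14$. For $s=1$, we find the root $1-\theta$ in discrete time and the root $(-1+\sqrt{1-4\theta})/(2h)$ in continuous time. In both cases, the decay rate is at most $2\kappa$. If $\cB$ is not surjective and $h\le\frac12$, then $s=0$ gives a decay rate of at most $1$. Thus the order of the rate in \eqref{eq:main} is optimal.
\item If we replace $\Psi$ by $0$, then $(z,q)$ is an undamped oscillator, although \eqref{EB} still holds. Hence Assumption \ref{ass}(iv) cannot be omitted.
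\end{enumerate}
\end{Ex}

\section{Application to the Cucker--Smale model}\label{sec:CS}

We return to Examples \ref{ex:CS} and \ref{ex:agent}. With $\mathcal U(x):=\mathcal V(x)+\frac12x\cdot Bx$, we have
\begin{gather*}
\Pot(X)=\frac12\iint\mathcal U(X-X')\dd\mu_0\dd\mu_0+\frac12\overline X\cdot B\overline X,\qquad
\nabla\Pot(X)=\int\nabla\mathcal U(X-X')\dd\mu_0(\xi')+B\overline X,\\
\ip{V}{\Psi(X)V}=\frac12\iint\psi(|X-X'|)\,|V-V'|^2\dd\mu_0\dd\mu_0 .
\end{gather*}
Assumptions \ref{ass}(i)--(iii) hold, with $L$ and $\Lambda$ independent of $\mu_0$. The relevant condition on the actuators is that they can exert a net force in every direction:
\begin{equation}\label{eq:rank}
\{\overline{\cB u}\mid u\in U\}=\R^d .
\end{equation}
It holds for every set of leaders of positive mass, and for an external agent with invertible $B$. Under \eqref{eq:rank}, choose $\phi_1,\dots,\phi_d\in\ran\cB$ whose means are the standard unit vectors. For $w\in E$, we then have
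\begin{equation}\label{eq:mean}
\overline w_j=\ip{Pw}{\phi_j}-\ip{w-\overline w}{\phi_j},\qquad\text{and hence}\qquad
\norm w^2\le C_0\big(\norm{w-\overline w}^2+\norm{Pw}^2\big).
\end{equation}

\begin{Thm}[Uniformly positive kernels]\label{thm:CS}
Let $\psi\ge\underline\psi>0$.
\begin{enumerate}
\item Let $\mathcal U$ be $\lambda$-strongly convex. If \eqref{eq:rank} holds and $\Xeq$ is admissible, then Assumptions \ref{ass} and \eqref{EB} hold. Thus the feedback with $\cB u_0=\nabla\Pot(\Xeq)$ satisfies \eqref{eq:main} for the parameters of Theorem \ref{thm:main}(i). If \eqref{eq:rank} fails or $\Xeq$ is not admissible, then there is an initial state from which no input solves Control problem \ref{prob}.
\item In Example \ref{ex:agent}, let $B=bI$ with $b>0$ and $\mathcal V(x)=\varphi(|x|)$, and suppose that $\mu_0$ is not a Dirac measure. Then Assumptions \ref{ass} hold, every constant $\Xeq$ is admissible, and it satisfies \eqref{EB} if and only if
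\[
b+\inf_{r>0}\frac{\varphi'(r)}r>0 .
\]
\end{enumerate}
\end{Thm}

\begin{proof}
If \eqref{eq:rank} holds, then \eqref{eq:mean} gives $\ip{q}{\Psi(X)q}\ge\underline\psi\norm{q-\overline q}^2\ge\underline\psi\norm q^2/C_0$ for $q\in\ker\cB^*$. This is Assumption \ref{ass}(iv).

(i) Let $\Xeq$ be admissible and $z\in\ker\cB^*$. Symmetrizing in $\xi$ and $\xi'$, we obtain
\[
\ip{z}{Q\nabla\Pot(\Xeq+z)}=\ip{z}{\nabla\Pot(\Xeq+z)-\nabla\Pot(\Xeq)}\ge\lambda\norm{z-\overline z}^2\ge\lambda\norm z^2/C_0 ,
\]
which implies \eqref{EB}. The necessity of admissibility was shown in Section \ref{sec:frame}. Finally, $\partial\overline V$ equals $\overline{\cB u}$ in Example \ref{ex:CS} and $B(u-\overline X)$ in Example \ref{ex:agent}. In both cases, it lies in the subspace on the left of \eqref{eq:rank}. If $\overline V_0$ is outside this subspace, then $\overline V_t$ cannot tend to zero.

(ii) Condition \eqref{eq:rank} holds, and $\nabla\Pot(\Xeq)=b\Xeq\in\ran\cB$. The space $\ker\cB^*$ consists of the functions $z$ with mean zero. For such $z$, we have $Q\nabla\Pot(\Xeq+z)=\int\nabla\mathcal U(z-z')\dd\mu_0(\xi')$. If $b+\varphi'(r)/r\ge m>0$ for all $r>0$, then
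\[
\ip{z}{Q\nabla\Pot(\Xeq+z)}=\frac12\iint(z-z')\cdot\nabla\mathcal U(z-z')\dd\mu_0\dd\mu_0\ge m\norm z^2 .
\]
Conversely, choose a set $A$ with $0<\mu_0(A)<1$ and let $z=(\mathbf 1_A-\mu_0(A))x$ with $x\in\R^d$. Then $Q\nabla\Pot(\Xeq+z)=(\mathbf 1_A-\mu_0(A))\nabla\mathcal U(x)$. Hence \eqref{EB} implies $|\varphi'(r)+br|\ge mr$ for all $r>0$. By continuity, $\varphi'(r)+br$ has constant sign. The sign is positive because $\mathcal U$ is bounded from below.
\end{proof}

\begin{Rem}
Part (ii) gives convergence of all positions under an external agent, also for nonconvex potentials. For strongly convex potentials, the decay of the relative motion in that example corresponds to \cite[Theorem 1.3(i)]{CCKT}.

In part (i), under \eqref{eq:rank}, the component $P\Xeq$ can be prescribed freely. It determines exactly one admissible target, namely the minimizer of $\Pot$ on $P\Xeq+\ker\cB^*$. For a set $A$ of leaders, this means that the leaders may be placed anywhere, while the followers gather at a single point. In this case $\norm{q-\overline q}^2\ge\mu_0(A)\norm q^2$ on $\ker\cB^*$, so we can take $\sigma=1$, $\nu=\underline\psi\mu_0(A)$ and $m=\lambda\mu_0(A)$. The constants in \eqref{eq:main} therefore depend on the fraction of leaders but not on the number of particles.
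\end{Rem}

The original kernels of Cucker and Smale decay at infinity, so that Assumption \ref{ass}(iv) can fail. In continuous time, convergence persists in a slightly weaker norm, however fast the kernel decays. The last step of the proof adapts the interpolation argument of Meyers \cite{Meyers}.

\begin{Thm}[Positive kernels with arbitrary decay]\label{thm:tail}
Let $\psi(r)>0$ for all $r\ge0$, let \eqref{eq:rank} hold and let $0<\alpha<1$. Let $(X,V)$ solve \eqref{eq:closed} in continuous time, and let $1\le p<2$.
\begin{enumerate}
\item Suppose that $\mathcal U(x)\to\infty$ as $|x|\to\infty$, and that $u_0=0$ or $c>0$. Then $V_t\to0$ and $\nabla W(X_t)\to0$ in $L^p(\mu_0;\R^d)$.
\item Suppose that $\mathcal U\in C^2$ is $\lambda$-strongly convex, that $c>0$ and $\cB u_0=\nabla\Pot(\Xeq)$, and that $\cB\cB^*$ maps $L^\infty$ into itself. Then also $X_t\to\Xeq$ in $L^p(\mu_0;\R^d)$.
\end{enumerate}
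\end{Thm}

\begin{proof}
(i) The balance \eqref{eq:Hbal} does not use Assumption \ref{ass}(iv). As in the proof of Theorem \ref{thm:pH}(i), it shows that $V_t$, $\nabla W(X_t)$ and $\dot V_t$ are bounded in $E$. It also shows that $\Pot(X_t)$ is bounded and that
\[
\mathcal D(t):=\ip{V_t}{\Psi(X_t)V_t}+\norm{PV_t}^2
\]
is integrable. Since $\mathcal U\to\infty$, Markov's inequality gives
\[
\varepsilon(\ell):=\sup_{t\ge0}\,(\mu_0\otimes\mu_0)\big(|X_t-X_t'|>\ell\big)\to0\qquad\text{as }\ell\to\infty .
\]
We split the double integral of $|V_t-V_t'|$ according to whether $|X_t-X_t'|\le\ell$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:L1}
\norm{V_t-\overline V_t}_{L^1}\le\Big(\frac{2\mathcal D(t)}{\min_{[0,\ell]}\psi}\Big)^{1/2}+2\varepsilon(\ell)^{1/2}\norm{V_t}.
\end{equation}

Let $t_j\to\infty$. As $\mathcal D$ is integrable, there are times $t_j'$ with $t_j'-t_j\to0$ and $\mathcal D(t_j')\to0$. Along $t_j'$, we have $PV\to0$ in $E$ and, by \eqref{eq:L1}, $V-\overline V\to0$ in $L^1$. Being bounded in $E$, the latter sequence also tends to zero weakly in $E$. The identity in \eqref{eq:mean} then gives $\overline V\to0$. Since $V$ is Lipschitz in time and $(t_j)$ was arbitrary, we conclude that
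\[
f(t):=\norm{V_t}_{L^1}+\norm{PV_t}\to0\qquad\text{as }t\to\infty .
\]

Recall that $M=I+RP$, and note that $\Psi(X)$ is uniformly bounded on $L^1$. Hence $\norm{MV_t}_{L^1}+\norm{D(X_t)V_t}_{L^1}\le Cf(t)$. Integrating \eqref{eq:pH} shows that $\int_t^{t+1}\nabla W(X_{t'})\dd t'\to0$ in $L^1$. Moreover, $\nabla\Pot$ is Lipschitz with respect to the $L^1$ norm, so that
\[
\sup_{t\le t'\le t+1}\norm{\nabla W(X_{t'})-\nabla W(X_t)}_{L^1}\le C\int_t^{t+1}f\to0 .
\]
Thus $\nabla W(X_t)\to0$ in $L^1$. Interpolation with the bounds in $E$ gives convergence in $L^p$.

(ii) For $X\in E$, let $x=X-\Xeq$ and $H(\xi,\xi')=\int_0^1\nabla^2\mathcal U\big(\Xeq-\Xeq'+s(x-x')\big)\dd s$. These matrices are symmetric, uniformly bounded and at least $\lambda I$. Since $\mathcal U$ is even, $H(\xi,\xi')=H(\xi',\xi)$. We have $\nabla W(X)=A_Xx$ for the self-adjoint operator
\[
A_Xw=\int H(\xi,\xi')(w-w')\dd\mu_0(\xi')+B\overline w+kRw .
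\]
It satisfies $\ip{w}{A_Xw}\ge\lambda\norm{w-\overline w}^2+k\sigma\alpha\norm{Pw}^2$. By \eqref{eq:mean}, there are $0<a_0<a_1$ with $a_0I\le A_X\le a_1I$ for all $X$.

The operator $S$ is bounded on $L^\infty$ by the closed graph theorem, and hence on $L^1$ by self-adjointness. Its norm on $L^2$ is $\alpha<1$. By the Riesz--Thorin theorem, applied to the complexification, its norm on $L^{p_0}$ is less than $1$ for some $p_0<2$. Thus $R=\sum_{j\ge1}S^j$ is bounded on $L^{p_0}$, and so is $A_X$, uniformly in $X$.

The operator $I-A_X/a_1$ has norm at most $1-a_0/a_1$ on $L^2$. A second application of the Riesz--Thorin theorem shows that its norm on $L^p$ is at most $1-a_0/(2a_1)$ for all $p<2$ sufficiently close to $2$, uniformly in $X$. For these $p$,
\[
\frac{a_0}2\norm{X_t-\Xeq}_{L^p}\le\norm{\nabla W(X_t)}_{L^p}\to0
\]
by (i). Smaller exponents follow because $\mu_0$ is a probability measure.
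\end{proof}

For finitely many particles, all $L^p$ norms are equivalent, and Theorem \ref{thm:tail}(ii) solves Control problem \ref{prob} as stated.

\appendix
\section{Proofs of Lemmas \ref{lem:grad} and \ref{lem:act}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
(i) Let $F=\norm{\nabla\Phi(z_0)}+\sup r$ and $f=\norm{z-z_0}+\norm q+F$. Then $\norm{\partial q}\le(\Lambda+L+1)f$ and $\norm{\partial z}\le\norm q+h\norm{\partial q}$. Hence $f(t)\le F+C\int_{\TT\cap[0,t)}f$, and Gronwall's inequality applies in both time settings.

(ii) A gradient step of size $1/L$ gives
\[
\inf\Phi\le\Phi(w)-\frac1{2L}\norm{\nabla\Phi(w)}^2\le\Phi(w)-\frac{m^2}{2L}\norm w^2 .
\]
Therefore every minimizing sequence tends to $0$, and $\inf\Phi=\Phi(0)=0$. This proves the lower bound. The upper bound follows from the Lipschitz continuity of $\nabla\Phi$ and $\nabla\Phi(0)=0$.

(iii) \textbf{A strict Lyapunov function:} For $\zeta=(z,q)$ and $0<\varepsilon\le1$, let
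\[
\mathcal H(\zeta)=\frac12\norm q^2+\Phi(z+\varepsilon q),\qquad\mathcal F_t(\zeta)=\big(q,-\Gamma_tq-\nabla\Phi(z)\big).
\]
A function of this form is suggested in \cite[Remark 5.14]{HJT}. By (ii), $\mathcal H$ is comparable to $\norm\zeta^2$. Its gradient is Lipschitz and vanishes at $0$. Hence $\norm{\nabla\mathcal H}\le C\sqrt{\mathcal H}$, and $\sqrt{\mathcal H}$ is globally Lipschitz.

Let $G=\nabla\Phi(z+\varepsilon q)$ and $e=G-\nabla\Phi(z)$, so that $\norm e\le\varepsilon L\norm q$ and $\nabla\mathcal H=(G,q+\varepsilon G)$. Young's inequality gives
\begin{align*}
\ip{\nabla\mathcal H}{\mathcal F_t}
&=-\ip{q}{\Gamma_tq-e}-\varepsilon\norm G^2-\varepsilon\ip{G}{\Gamma_tq-e}\\
&\le-\Big(\nu-\varepsilon L-\frac\varepsilon2(\Lambda+L)^2\Big)\norm q^2-\frac{\varepsilon m^2}2\norm{z+\varepsilon q}^2 .
\end{align*}
We fix $\varepsilon$ such that the bracket is at least $\nu/2$. By (ii), there is then $\omega_0>0$ with $\ip{\nabla\mathcal H}{\mathcal F_t}\le-4\omega_0\mathcal H$.

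\medskip\noindent\textbf{Continuous time:} Along the solution, $\frac{\mathrm d}{\mathrm dt}\mathcal H\le-4\omega_0\mathcal H+Cr\sqrt{\mathcal H}$. For $\beta>0$, the function $f=(\mathcal H+\beta\,\ee_{4\omega_0})^{1/2}$ therefore satisfies $\dot f\le-2\omega_0f+Cr$. We integrate and let $\beta\to0$.

\medskip\noindent\textbf{Discrete time:} Let $h\le1$. We have $\zeta^+=\tilde\zeta+(h^2g,hg)$, where $\norm{\tilde\zeta-\zeta-h\mathcal F_t(\zeta)}\le Ch^2\norm\zeta$ and $\norm{\mathcal F_t(\zeta)}\le C\norm\zeta$. Since $\nabla\mathcal H$ is Lipschitz,
\[
\mathcal H(\tilde\zeta)\le(1-4\omega_0h+Ch^2)\mathcal H(\zeta)\le e^{-2\omega_0h}\mathcal H(\zeta)
\]
for $h\le h_0$ with a suitable $h_0\le1$. As $\sqrt{\mathcal H}$ is Lipschitz, we obtain $\sqrt{\mathcal H(\zeta^+)}\le e^{-\omega_0h}\sqrt{\mathcal H(\zeta)}+Chr$. Iterating this inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:act}]
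\textbf{The scalar problem:} Let $g=0$, and use the variables $w=hv$ and $\tau=t/h$. We replace $S$ by a point $s$ of its spectrum on $\ran\cB$. The system matrices for $(y,w)$ in continuous and discrete time are
\[
\begin{pmatrix}0&1\\-s\theta&-s\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1-s\theta&1-s\\-s\theta&1-s\end{pmatrix},
\]
with characteristic polynomials $\lambda^2+s\lambda+s\theta$ and $\chi(\lambda)=\lambda^2-(2-s-s\theta)\lambda+1-s$. The pair $(s,\theta)$ lies in the compact set given by $0\le\theta\le1$, $s\ge\sigma\delta$, and $s\le1/\delta$ or $s(2+\theta)\le4-\delta$, respectively. In discrete time, $|1-s|$ is thus bounded by a constant less than $1$. We claim that, uniformly on this set,
\begin{equation}\label{eq:slow}
|y_\tau|+|w_\tau|\le Ce^{-\omega_1\theta\tau}\big(|y_0|+|w_0|\big).
\end{equation}

For $\theta=0$, the two eigenvalues are at distance $s\ge\sigma\delta$. Hence there is $\theta_0>0$ such that for $\theta\le\theta_0$ they stay uniformly separated, and the spectral projections are uniformly bounded. The eigenvalues are $-\theta+O(\theta^2)$ and $-s+O(\theta)$ in continuous time, and $1-\theta+O(\theta^2)$ and $1-s+O(\theta)$ in discrete time. After decreasing $\theta_0$, this gives \eqref{eq:slow} for $\theta\le\theta_0$.

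For $\theta\ge\theta_0$, we have a compact family of stable matrices. In continuous time, stability follows from $s>0$ and $s\theta>0$. In discrete time, it follows from $|\chi(0)|<1$, $\chi(1)=s\theta>0$ and $\chi(-1)=4-s(2+\theta)>0$. Cauchy's integral formula over a fixed contour in the stable region yields a uniform exponential bound. This proves \eqref{eq:slow}.

We decrease $\omega_1$ such that $s\ge2\omega_1$ in continuous time and $|1-s|\le e^{-2\omega_1}$ in discrete time. The equation for $w$ is $\frac{\mathrm d}{\mathrm d\tau}w=-sw-s\theta y$ or $w_{\tau+1}=(1-s)w_\tau-s\theta y_\tau$, respectively. Variation of constants, \eqref{eq:slow} and $\theta\le1$ give
\begin{equation}\label{eq:fast}
|w_\tau|\le e^{-\omega_1\tau}|w_0|+C\theta e^{-\omega_1\theta\tau}\big(|y_0|+|w_0|\big).
\end{equation}

\medskip\noindent\textbf{The operator problem:} The four entries of the solution matrix are continuous functions of $s$. By the spectral theorem, the bounds \eqref{eq:slow} and \eqref{eq:fast} for these entries carry over to the corresponding functions of $S$. Since $\theta\tau=\kappa t$, the solutions with $g=0$ satisfy
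\[
\norm y\le C(\norm{y_0}+h\norm{v_0})\,\ee_{\omega_1\kappa},\qquad
\norm v\le C\kappa(\norm{y_0}+h\norm{v_0})\,\ee_{\omega_1\kappa}+\norm{v_0}\,\ee_{\omega_1/h}.
\]
As $h\le1$ and $\kappa\le1/h$, this proves the lemma for $g=0$.

In Duhamel's formula, the forcing at time $t'$ enters as the initial state $(0,g_{t'})$ at time $t'$ in continuous time. In discrete time, it enters as the initial state $(hg_{t'},g_{t'})$ at time $t'+h$. By the last display, its contribution to $\norm{y_t}+\norm{v_t}$ is at most $CK(t-t')r(t')$. In discrete time, we have used here that $K(t-h)\le e^{\omega_1}K(t)$. Integration over $t'$ completes the proof.
\end{proof}

\end{document}
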